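# SHARP GLOBAL OPTIMALITY BOUNDS FOR BOUNDARY CONTROL OF A MASS ACTION REACTION-DIFFUSION SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonconvex problem of dosing a reagent $B$ through the boundary of a reactor in order to remove a substance $A$ by the irreversible reaction $A+B\to C$. Data and controls are nonnegative and bounded, but need not be small. We replace the adjoint equations by a triangular linear system. Without control costs, every solution of the resulting optimality system attains at least $1/2$ of the globally maximal yield. If $A$ is initially uniform, it attains at least $1/3$ of the maximal decrease of the quadratic terminal cost. A projection method reaches these bounds up to an additive error $\varepsilon$ with $O(\varepsilon^{-2})$ parabolic solves. Improving either constant is NP-hard if several integral control constraints are admitted. Under the Small-Set Expansion Hypothesis, one such constraint suffices. For the yield, hardness holds for every fixed pair of distinct diffusion coefficients; for the quadratic cost, one coefficient is part of the input. For equal coefficients the better ratio $1-1/e$ can be reached.

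*2020 Mathematics Subject Classification.* 35K57, 49K20, 68Q17, 90C26.
*Key words and phrases.* Reaction-diffusion equations, optimal boundary control, global optimality, approximation ratio, hardness of approximation.

## 1. Introduction

Griesse and Volkwein [GV03] considered two diffusing substances which react by the law of mass action. A moving nozzle sprays the second substance onto the boundary, and both its rate and its total amount are limited. In their computations the first substance is initially uniform, and the aim is to remove it by the terminal time. They derived first- and second-order conditions and computed controls by active set and semi-smooth Newton methods. They also pointed out that the problem is not convex, so that such methods deliver local minima. This leaves open how good these are, and how close to the global optimum any efficient method can come.

We answer these questions, in the worst case, for two measures of success, which we call gains. One is the total yield of the reaction. The other is the decrease of the quadratic terminal cost in the setting of the computations in [GV03]. Put $\theta=1/2$ for the first and $\theta=1/3$ for the second. For nonnegative bounded data, and ignoring control costs for the moment, we prove the following.

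1) Two linear backward equations provide an affine upper bound for the gain of *every* control (Theorem 3.1). If they are used in place of the adjoint equations, each solution of the optimality system attains the fraction $\theta$ of the global maximum (Theorem 3.3). A projection method approaches this bound from any starting point (Theorem 4.2).

2) No polynomial-time method attains a fixed larger fraction unless P = NP (Theorem 5.4). Here we allow integral constraints on several time intervals. For the single integral constraint of [GV03] we assume the Small-Set Expansion Hypothesis. Unconditionally, ordinary local solutions can attain an arbitrarily small fraction (Theorem 5.2). For the yield, these statements hold for any fixed diffusion coefficients $d_1\ne d_2$. For the quadratic cost we take $d_2$ large.

3) If $d_1=d_2$, every ordinary stationary point attains the fraction $1/2$, and the fraction $1-1/e$ can be approached (Theorems 3.5 and 4.2).

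For the yield, the attainable ratio therefore jumps as soon as the two diffusion coefficients differ.

The optimality conditions available for reaction-diffusion systems are local; see [GV03, BJT10] and, recently, [CCM26]. For semilinear elliptic problems, global minimizers need not be unique [Pig23], and a stationary point is globally optimal if its adjoint state is small enough [ADH16]. Concavity and submodularity of the solution operator of scalar elliptic equations with convex nonlinearity were used in [BKM18]. Khan and Li [KL26] study concavity of a stationary reaction flux, and its failure. We know of no earlier sharp approximation threshold for a control problem of the present kind.

Several ideas are borrowed. Theorem 3.1 is modelled on the classical fact that a greedy matching in a graph has at least half the maximal size. Steering a search by something other than the true gradient is known as non-oblivious search [FW14]. Inequalities of the form (3.4) are studied abstractly in [PA24], and the analysis of the projection method is that of [Zin03]. For $d_1=d_2$ we prove a diminishing returns property, from which the ratios follow as in [HSK17, ZDC22]. The lower bounds use the entropic drift in a widening tube [Zwa92], an interaction functional in the spirit of [Gli65], and the computation behind the leftover hash lemma [ILL89].

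Section 2 sets up the problem. The global optimality conditions are derived in Section 3, and the algorithm is given in Section 4. Section 5 contains the examples and the hardness theorem, and Section 6 concludes. The more technical proofs are collected in two appendices.

## 2. The problem formulation

In this section we fix the notation, collect the properties of the state equations and define the two gains.

**2.1. Preliminaries.** Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,T)$, and $[s]_+=\max\{s,0\}$. Solutions are weak solutions in
$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):\ y_t\in L^2(0,T;H^1(\Omega)')\}.$$

An equation $y_t-d\Delta y+Vy=g$ with bounded $V$, $g$, initial data and Neumann data has a unique solution, and this solution is bounded [Trö10]. It is nonnegative if $g$ and the initial and Neumann data are. The same comparison principle holds for cooperative linear systems, as one sees by testing with the negative parts.

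**2.2. The state equations.** Let $d_1,d_2,k>0$, and let $a_0,b_0\in L^\infty(\Omega)$ and $\alpha\in L^\infty(\Sigma)$ be nonnegative. A *control* is a nonnegative function $u\in L^\infty(0,T)$. The concentrations of $A$ and $B$ satisfy
$$
\begin{aligned}
&a_t=d_1\Delta a-kab, && b_t=d_2\Delta b-kab &&\text{in }Q,\\
&\partial_na=0, && d_2\partial_nb=u(t)\alpha(t,x) &&\text{on }\Sigma,\\
&a(0)=a_0, && b(0)=b_0 &&\text{in }\Omega.
\end{aligned}\tag{2.1}
$$
The system of [GV03], with concentrations $c_1,c_2$ and rates $k_1,k_2$, takes this form for $a=c_1$, $b=(k_1/k_2)c_2$ and $k=k_2$, after rescaling $\alpha$. We denote by $\bar a,\bar b$ the solutions for $k=0$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *For every control $u$, system (2.1) has a unique bounded nonnegative solution $(a^u,b^u)$. It has the following properties.*

a) *$a^u\le\bar a$ and $b^u\le\bar b$.*

b) *If $u\le v$, then $a^u\ge a^v$ and $b^u\le b^v$.*

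c) *If uniformly bounded controls $u_n$ converge weakly to $u$ in $L^2(0,T)$, then the states converge in $L^2(Q)$, and $a^{u_n}(T)\to a^u(T)$ in $L^2(\Omega)$.*

**Remark 2.2.** Sign conditions cannot be dropped altogether: for $u=0$, the solution $a=b=-1/(1-kt)$ blows up. For this reason we do not use [GV03, Theorem 2.3], which is stated without them. ♢

**2.3. The optimal control problem.** Given controls $\underline u\le\overline u$, finitely many disjoint intervals $I_l\subset(0,T)$ and numbers $m_l$, let
$$U_{\rm ad}=\Big\{u:\ \underline u\le u\le\overline u,\ \ \int_{I_l}u\,dt\le m_l\ \text{ for all } l\Big\}.$$
We assume $U_{\rm ad}\neq\emptyset$. We speak of a *single budget* if the only interval is $(0,T)$, as in [GV03]. The yield and the gain are
$$P(u)=\int_Qka^ub^u\,dx\,dt=\int_\Omega\big(\bar a(T)-a^u(T)\big)dx,\qquad G(u)=\int_\Omega f(\bar a(T))-f(a^u(T))\,dx .$$
We consider two cases, each with a constant $\beta$ and the ratio $\theta=\beta/(1+\beta)$.

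- *Yield case:* $f(s)=s$, so that $G=P$. Here $\beta=1$ and $\theta=1/2$.
- *Tracking case:* $f(s)=s^2/2$ and $a_0\equiv1$. Here $\beta=1/2$ and $\theta=1/3$.

In both cases $0\le f'\le1$ on the range of $a$. Moreover, $1-s^2\ge1-s$ on $[0,1]$. Hence
$$G(v)-G(u)\le\int_\Omega[a^u(T)-a^v(T)]_+\,dx,\qquad \beta P(u)\le G(u).\tag{2.2}$$

Let the control cost $R:L^2(0,T)\to\mathbb R$ be convex and continuously differentiable, with $\nabla R$ bounded on $U_{\rm ad}$. Our problem is
$$\max\ G(u)-R(u)\quad\text{s.t.}\quad u\in U_{\rm ad}.\tag{P}$$
It has a solution by Lemma 2.1 c). In the tracking case, (P) amounts to minimizing $\frac12\|a^u(T)\|^2_{L^2(\Omega)}+R(u)$. Both numerical examples of [GV03] are of this form, including their penalty term.

## 3. Global optimality conditions

Here we bound the gain of all controls in terms of the state of a single one, and we draw the consequences for (P).

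**3.1. A modified adjoint system.** For a control $u$, let $p$ and $q$ solve
$$
\begin{aligned}
-p_t&=d_1\Delta p-kb^up, & p(T)&=1,\\
-q_t&=d_2\Delta q+ka^up\,(1-q), & q(T)&=0,
\end{aligned}\tag{3.1}
$$
with homogeneous Neumann conditions. These are two linear equations, solved one after the other. By comparison, $0\le p,q\le1$. We set
$$\ell(u)(t)=\int_\Gamma\alpha(t)q(t)\,dS,\qquad L_u(v)=\int_\Omega b_0\,q(0)\,dx+\langle\ell(u),v\rangle.\tag{3.2}$$

**Theorem 3.1.** *For all controls $u$ and $v$,*
$$\int_\Omega[a^u(T)-a^v(T)]_+\,dx\le L_u(v)\qquad\text{and}\qquad L_u(u)\le P(u).\tag{3.3}$$
*Consequently, in the yield case and in the tracking case, $g=\theta\ell$ satisfies*
$$\theta\,G(v)\le G(u)+\langle g(u),v-u\rangle .\tag{3.4}$$

*Proof.* We test the equation for $b^v$ with $q$, and the equation for $q$ with $b^v$. Integration over $(0,T)$ gives
$$L_u(v)=\int_Qkb^v\big(q\,a^v+(1-q)\,a^up\big)\,dx\,dt.\tag{3.5}$$
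For $v=u$ the bracket is at most $a^u$. This proves the second inequality in (3.3).

For the first one we expose $A$ to both reagents. Let
$$\tilde a_t=d_1\Delta\tilde a-k(b^u+b^v)\tilde a,\qquad\partial_n\tilde a=0,\qquad\tilde a(0)=a_0 .$$
By comparison, $0\le\tilde a\le\min\{a^u,a^v\}$. The difference $y=a^u-\tilde a$ satisfies $y\ge[a^u-a^v]_+$ and
$$y_t-d_1\Delta y+kb^uy=kb^v\tilde a,\qquad y(0)=0 .$$
Testing with $p$, we obtain
$$\int_\Omega y(T)\,dx=\int_Qkb^v\,\tilde ap\,dx\,dt .$$
Now $\tilde ap\le a^v$ and $\tilde ap\le a^up$. So $\tilde ap$ is bounded by the convex combination in (3.5), and (3.3) follows.

Finally, (2.2) and (3.3) give
$$G(v)\le G(u)+L_u(u)+\langle\ell(u),v-u\rangle\le(1+1/\beta)\,G(u)+\langle\ell(u),v-u\rangle .$$
Multiplication by $\theta$ yields (3.4). □

**Remark 3.2.** One may read $p$ as the probability that a molecule of $A$ survives until time $T$. Then $a^up$ is the density of the eventual survivors, and $q$ is the probability that a molecule of $B$ would react if only these survivors were present. In the true adjoint system for the yield, the reaction terms of (3.1) are replaced by $-kb^u(p-q)$ and $ka^u(p-q)$. ♢

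**3.2. The modified optimality system.** We replace $\nabla G$ by $\theta\ell$ in the first-order condition for (P):
$$u^*\in U_{\rm ad},\qquad\langle\nabla R(u^*)-\theta\ell(u^*),v-u^*\rangle\ge0\quad\text{for all }v\in U_{\rm ad}.\tag{3.6}$$
For $R(u)=\frac\gamma2\|u-u_d\|^2$ with $\gamma>0$, this says that $u^*$ is the projection of $u_d+\theta\ell(u^*)/\gamma$ onto $U_{\rm ad}$.

**Theorem 3.3.** *Consider the yield case or the tracking case.*

a) *Problem (3.6) has a solution, and every solution satisfies*
$$G(u^*)-R(u^*)\ge\max_{v\in U_{\rm ad}}\big(\theta\,G(v)-R(v)\big).$$
*In particular, $G(u^*)\ge\theta\max_{U_{\rm ad}}G$ if $R=0$.*

b) *There is a concave function $H$ on the set of controls with $G\le H\le G/\theta$.*

*Proof.* The set $U_{\rm ad}$ is convex, and it is compact and metrizable in the weak topology. By Lemma 2.1 c) and the energy estimates for (3.1), the map $\ell:U_{\rm ad}\to L^2(0,T)$ is weak-to-strong continuous. Therefore
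$$u\mapsto\operatorname*{argmin}_{v\in U_{\rm ad}}\big(R(v)-\theta\langle\ell(u),v\rangle\big)$$
has nonempty convex values and a weakly closed graph. The Kakutani–Fan–Glicksberg theorem provides a fixed point, which solves (3.6). For any solution, convexity of $R$ gives $\theta\langle\ell(u^*),v-u^*\rangle\le R(v)-R(u^*)$. Inserting this into (3.4) proves a).

For b), let $H(v)=\inf_u\big(G(u)+L_u(v)\big)$, an infimum of affine functions. By (2.2) and (3.3) we have $H\ge G$. The choice $u=v$ gives $H\le G+P\le G/\theta$. □

**Remark 3.4.** A larger dose compensates for the loss. Let $b_0=0$ and $R=0$, and let $u^*$ solve (3.6) on $\kappa U_{\rm ad}$, where $\kappa\ge1$. For $v\in U_{\rm ad}$ we have $\kappa L_{u^*}(v)\le L_{u^*}(u^*)\le G(u^*)/\beta$. Hence $G(u^*)\ge\frac{\kappa\beta}{1+\kappa\beta}\max_{U_{\rm ad}}G$. ♢

**3.3. Equal diffusion coefficients.** If $d_1=d_2$, the true gradient already carries global information.

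**Theorem 3.5.** *Let $d_1=d_2$, in the yield case or the tracking case.*

a) *If $u\le v$ are controls, then $0\le\nabla G(v)\le\nabla G(u)\le\int_\Gamma\alpha\,dS$.*

b) *Every stationary point $u$ of (P) satisfies $2G(u)-R(u)\ge\max_{U_{\rm ad}}(G-R)$.*

c) *Inequality (3.4) holds with $1-1/e$ in place of $\theta$ and with $g(u)=\int_0^1e^{s-1}\nabla G(su)\,ds$.*

*Proof.* Write $d=d_1$ and fix a bounded direction $h\ge0$. The derivatives $-y^u$ of $a^u$ and $z^u$ of $b^u$ in this direction solve the cooperative system
$$y_t-d\Delta y=ka^uz-kb^uy,\qquad z_t-d\Delta z=kb^uy-ka^uz,$$
with zero initial data and boundary fluxes $0$ and $h\alpha$. Thus $y^u,z^u\ge0$. Their sum solves the heat equation with flux $h\alpha$, so it does not depend on $u$. For $u\le v$, the difference $w=y^u-y^v$ therefore satisfies
$$w_t-d\Delta w+k(a^u+b^u)w=k(a^u-a^v)z^v+k(b^v-b^u)y^v .$$
The right-hand side is nonnegative by Lemma 2.1 b), so $y^u\ge y^v$. We have
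$$\langle\nabla G(u),h\rangle=\int_\Omega f'(a^u(T))\,y^u(T)\,dx,\qquad\int_\Omega y^u(T)\,dx\le\int_\Sigma h\alpha\,dS\,dt .$$
Since $f'$ is nondecreasing with values in $[0,1]$, a) follows.

By a), $G$ is nondecreasing and concave along nonnegative directions. As $G(0)\ge0$, we get
$$G(v)\le G(u+v)\le G(u)+\langle\nabla G(u),v\rangle,\qquad\langle\nabla G(u),u\rangle\le G(u).\tag{3.7}$$
Hence $G(v)\le2G(u)+\langle\nabla G(u),v-u\rangle$. At a stationary point the last term is at most $R(v)-R(u)$ for $v\in U_{\rm ad}$. This is b).

For c), put $S=\int_0^1e^{s-1}G(su)\,ds$. The first part of (3.7), applied at $su$, gives $\langle g(u),v\rangle\ge(1-1/e)G(v)-S$. Integration by parts gives $\langle g(u),u\rangle=G(u)-G(0)/e-S$. Subtracting proves the claim. □

## 4. A projection method

The bound of Theorem 3.3 can be approached without solving (3.6). In this section $(\theta,g)$ is either the pair of Theorem 3.1 or, for $d_1=d_2$, the pair of Theorem 3.5 c).

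Fix a tolerance $\delta\ge0$. Let $D>0$ bound the diameter of $U_{\rm ad}$ in $L^2(0,T)$, and let $C_g>0$ satisfy
$$C_g\ge\|\alpha\|_{L^2(0,T;L^1(\Gamma))}+\sup_{U_{\rm ad}}\|\nabla R\|+\delta .$$

**Algorithm 4.1.**

1) Choose $u^1\in U_{\rm ad}$ and a number $K$ of steps. Set $\sigma=D/(C_g\sqrt K)$.
2) For $n=1,\dots,K$, compute $h^n$ with $\|h^n-g(u^n)+\nabla R(u^n)\|\le\delta$. Let $u^{n+1}$ be the projection of $u^n+\sigma h^n$ onto $U_{\rm ad}$.
3) Return the iterate $\hat u\in\{u^1,\dots,u^K\}$ with the largest value of $G-R$.

**Theorem 4.2.** *The result of Algorithm 4.1 satisfies*
$$G(\hat u)-R(\hat u)\ge\max_{v\in U_{\rm ad}}\big(\theta\,G(v)-R(v)\big)-\frac{DC_g}{\sqrt K}-\delta D .$$

*Proof.* Let $v\in U_{\rm ad}$. Since $\|h^n\|\le C_g$ and the projection is nonexpansive,
$$\|u^{n+1}-v\|^2\le\|u^n-v\|^2-2\sigma\langle h^n,v-u^n\rangle+\sigma^2C_g^2 .$$
Summation gives $K^{-1}\sum_n\langle h^n,v-u^n\rangle\le DC_g/\sqrt K$. By (3.4) and convexity of $R$,
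$$\theta G(v)-R(v)\le G(u^n)-R(u^n)+\langle h^n,v-u^n\rangle+\delta D .$$
It remains to average over $n$. □

**Remark 4.3.** The error bound does not involve $k$, $d_1$, $d_2$ or the initial data. For $g=\theta\ell$, a step requires one solution of (2.1) and one of (3.1). In Theorem 3.5 c), the map $s\mapsto\nabla G(su)$ is monotone and bounded, so $O(1/\delta)$ quadrature nodes suffice. We count parabolic solves and do not analyze their discretization. ♢

## 5. Examples and lower bounds

This section shows that the constants $1/2$ and $1/3$ cannot be improved. Throughout, $R=0$ and $\theta=\beta/(1+\beta)$.

**5.1. Threshold reactors.** A *reactor with $N$ inlets* consists of data $\Omega,T,d_1,d_2,k,a_0,b_0$, a rational time $\tau\in(0,T)$, bounded nonnegative profiles $\alpha_1,\dots,\alpha_N$ on $\Gamma$, and a bounded nonnegative flux $\alpha_*$ on $(\tau,T)\times\Gamma$.

A *feed* consists of nonnegative functions $\varphi_1,\dots,\varphi_N\in L^\infty(0,\tau)$. The boundary flux of $B$ is $\sum_j\varphi_j(t)\alpha_j$ for $t<\tau$, and $\alpha_*$ afterwards. The *loads* are $\lambda_j=\int_0^\tau\varphi_j\,dt$.

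In the reactors below, the first unit of each load is spent on a portion of $A$ that would be consumed later anyway. The proof is given in Appendices B.1 and B.2.

**Proposition 5.1.** *Let $\varepsilon>0$, $\rho\ge2$ and $N,\Lambda\in\mathbb N$. In both cases there are a reactor with $N$ inlets and a number $\mu>0$ with the following property. For every feed with $\sum_j\lambda_j\le\rho N$ and $\sum_j\varphi_j\le\Lambda/\tau$,*
$$-\varepsilon N\ \le\ \frac G\mu-\sum_{\lambda_j\le\rho}\big(\beta+[\lambda_j-1]_+\big)\ \le\ \varepsilon N+\sum_{\lambda_j>\rho}(\lambda_j+1).\tag{5.1}$$

a) *In the yield case, $d_1\ne d_2$ may be prescribed arbitrarily. The reactor is a row of $N$ copies of one cell. The cell, its data and $T,\tau,k,\mu$ depend only on $d_1,d_2,\varepsilon,\rho$.*

b) *In the tracking case, $d_1=\tau=\mu=1$ and $b_0=0$, and $\Omega$ is a union of $2N+1$ boxes. All data are rational, with numerators and denominators bounded by a polynomial in $N$, $\Lambda$ and $1/\varepsilon$.*

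A single nozzle can serve all inlets. Let $W$ be a nonnegative $n\times N$ matrix, and let $\Lambda$ bound its row sums. Divide $(0,\tau)$ into $n$ equal slots and put
$$\alpha(t)=\frac n\tau\sum_jW_{ij}\alpha_j\ \text{ in slot } i,\qquad\alpha=\alpha_*\ \text{ on }(\tau,T).\tag{5.2}$$
We take $\underline u=0$ and $\overline u\le1$ on $(0,\tau)$, and $\underline u=\overline u=1$ on $(\tau,T)$. If $\xi_i$ denotes the mean of $u$ over slot $i$, the loads are $\lambda=\xi W$. A single budget is then the same as a bound on $\sum_i\xi_i$.

**5.2. Poor local solutions.** The first consequences need no complexity theory.

**Theorem 5.2.** *The following statements hold in the yield case for any fixed $d_1\ne d_2$, and in the tracking case with $d_1=1$ and suitable $d_2$.*

a) *For every $\varepsilon_0>0$ there is a problem (P) with a single budget which has a local maximizer $u$ with $G(u)\le\varepsilon_0\max_{U_{\rm ad}}G$.*

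b) *For every $C<1/\theta$ there is a problem (P) for which no concave function $H$ on $U_{\rm ad}$ satisfies $G\le H\le CG$.*

*Proof.* a) Take $N=n=2$, $W=\operatorname{diag}(\rho,2)$, $\overline u=1$, the budget $\xi_1+\xi_2\le1$, and $\varepsilon<1/(2\rho)$. By (5.1), $G/\mu$ differs by at most $2\varepsilon$ from
$$2\beta+[\rho\xi_1-1]_++[2\xi_2-1]_+ .$$
This expression equals $2\beta+1$ at $\xi=(0,1)$, and it is at most $2\beta+1-2/\rho$ if $\xi_1=1/\rho$. A maximizer of $G$ on the weakly compact set $U_{\rm ad}\cap\{\xi_1\le1/\rho\}$ therefore has $\xi_1<1/\rho$. It is thus a local maximizer of (P), and its gain is at most $4\mu$. At $\xi=(1,0)$ the gain is at least $(\rho-1)\mu$. Now take $\rho$ large.

b) Take $N=n=1$, $W=\rho$, $\overline u=1$ and an inactive budget. The load $1$ is the convex combination of the loads $0$ and $\rho$ with weights $1-1/\rho$ and $1/\rho$. Concavity of $H$ and (5.1) would give $C(\beta+\varepsilon)\ge\beta+1-1/\rho-\varepsilon$. This fails for large $\rho$ and small $\varepsilon$. □

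**5.3. Hardness of approximation.** We use one theorem and one hypothesis from complexity theory.

*Label Cover* ([ALM98, Raz98]; see [Fei98] for the regularity). An instance is a biregular bipartite graph $(V_1,V_2,E)$ with a map $\pi_e:\mathcal A_1\to\mathcal A_2$ between two finite alphabets for each edge $e$. A labeling of the vertices satisfies $e=vw$ if $\pi_e$ sends the label of $v$ to that of $w$. For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than the fraction $\delta$ of the edges.

*Small-Set Expansion Hypothesis* ([RS10, RST12]). For a regular graph with $n$ vertices and random walk matrix $V$, let $e(S)=\sum_{i,y\in S}V_{iy}$. For every $\delta>0$ there is $\sigma>0$ such that, with $M=\sigma n$, it is NP-hard to distinguish the following cases: $e(S)\ge(1-\delta)M$ for some set $S$ of size $M$, or $e(S)\le\delta M$ for all such sets.

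Both lead to the same intermediate problem, as we show in Appendix B.3.

**Lemma 5.3.** *Let $\delta>0$. An instance consists of a rational stochastic matrix $V$ with $n$ rows and column set $Y$, an integer $M\le|Y|$, and a polytope $\Pi\subset\{\xi\ge0:\sum_i\xi_i\le1\}$. We regard $\xi V$ as a measure on $Y$. The task is to distinguish the following cases.*

- *Yes: for some $\xi\in\Pi$, the measure $\xi V$ has mass $1$, has atoms of size at most $1/M$, and gives mass at least $1-\delta$ to a set of $M$ points.*
- *No: for all $\xi\in\Pi$, the measure $\xi V$ gives mass at most $\delta$ to every set of $M$ points.*

*This task is NP-hard if $\Pi$ is defined by bounds on the sums of $\xi$ over disjoint blocks of consecutive indices. Under the Small-Set Expansion Hypothesis it is NP-hard for $\Pi=\{0\le\xi_i\le1/M,\ \sum_i\xi_i\le1\}$.*

We can now prove the counterpart of Theorems 3.3 and 4.2. Computed controls are understood to be step functions with rational data.

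**Theorem 5.4.** *Let $\varepsilon_0>0$. Consider either the yield case with arbitrary fixed $d_1\ne d_2$, or the tracking case with $d_1=1$, $b_0=0$ and $d_2$ part of the input. Write $G^*=\max_{U_{\rm ad}}G$.*

a) *If finitely many integral constraints are admitted, it is NP-hard to compute a number in $[(\theta+\varepsilon_0)G^*,G^*]$. It is also NP-hard to compute a control $u\in U_{\rm ad}$ with $G(u)\ge(\theta+\varepsilon_0)G^*$.*

b) *Under the Small-Set Expansion Hypothesis, the same is true for a single budget.*

*In both parts it suffices to consider the reactors of Proposition 5.1 with nozzles (5.2) given by rational matrices.*

*Proof.* Fix a large integer $K$ and an instance of Lemma 5.3 with $\delta=K^{-3}$. Choose $r=2^t$ with $KM\le r<2KM$. Embed $Y$ into the smallest field of characteristic two with at least $\max\{r,|Y|\}$ elements. For each field element $h$, let $h[y]\in\{0,1\}^t$ consist of the first $t$ bits of the product $hy$. For $y\ne y'$, exactly the fraction $1/r$ of all $h$ satisfies $h[y]=h[y']$.

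We use one inlet for each pair $j=(h,z)$ with $z\in\{0,1\}^t$, and we set
$$W_{ij}=r\sum_{y:\,h[y]=z}V_{iy}.$$
The number $N$ of inlets is polynomial in the size of the instance, and all row sums of $W$ equal $N$. Take the reactor of Proposition 5.1 with $\varepsilon=1/K$, $\rho=K^2$ and $\Lambda=N$, and the nozzle (5.2). In a), the condition $\xi\in\Pi$ is expressed by integral constraints on disjoint intervals. In b), we take $\overline u=1/M$ on $(0,\tau)$ and a single budget. In either case the slot means of the admissible controls fill exactly $\Pi$.

Let $\mathbb E$ denote the average over $j$. A measure $\nu$ on $Y$ of mass $m\le1$ produces the loads $\lambda_{(h,z)}=r\,\nu\{y:h[y]=z\}$. Expanding the square gives
$$\mathbb E\lambda=m,\qquad\mathbb E\lambda^2\le m^2+r\max_y\nu(y).\tag{5.3}$$

Suppose the answer is Yes, and take the corresponding $\nu=\xi V$. For each $h$, all but $\delta$ of its mass is mapped to at most $M$ values of $z$. Hence $\mathbb E\min\{\lambda,1\}\le M/r+\delta\le2/K$, that is, $\mathbb E[\lambda-1]_+\ge1-2/K$. By (5.3), $\mathbb E(\lambda\mathbf 1_{\lambda>\rho})\le(1+2K)/K^2$. The lower bound in (5.1) now gives
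$$G^*\ge\big(\beta+1-O(1/K)\big)\mu N.\tag{5.4}$$

Since $\lambda+1\le3(\lambda-1)$ for $\lambda\ge2$, the upper bound in (5.1) shows, for every instance and every admissible $u$, that
$$G(u)\le\big(\beta+3\,\mathbb E[\lambda-1]_++1/K\big)\mu N.\tag{5.5}$$

Suppose the answer is No, and let $\xi\in\Pi$. Split $\xi V$ into its $M$ largest atoms and the rest. The first part has mass at most $\delta$, so the rest has atoms of size at most $\delta/M$. By (5.3), the loads produced by the rest have mean at most $1$ and variance at most $2K\delta$. Therefore
$$\mathbb E[\lambda-1]_+\le\delta+\sqrt{2K\delta}=O(1/K),\qquad G^*\le\big(\beta+O(1/K)\big)\mu N.\tag{5.6}$$

The quotient of the bounds for $G^*$ in (5.6) and (5.4) tends to $\theta$ as $K\to\infty$. For large $K$, a number in $[(\theta+\varepsilon_0)G^*,G^*]$ thus decides the instance.

Finally, let $G(u)\ge(\theta+\varepsilon_0)G^*$. In the Yes case, (5.4) and (5.5) force $\mathbb E[\lambda-1]_+\ge\varepsilon_0/3$ for large $K$. This average can be computed from $u$ in polynomial time, and by (5.6) it decides the instance. □

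## 6. Conclusion

With nonnegative bounded data, the yield of the controlled reaction $A+B\to C$ is within a factor two of a concave function. For a uniform initial concentration of $A$, the decrease of the quadratic terminal cost is within a factor three of one. The system (3.1) makes these bounds accessible at the price of an ordinary adjoint solve, and Theorem 5.4 shows that they are the limit for efficient methods.

The ratios refer to the gain, not to the remaining cost, and they describe the worst case over reactors and nozzles. We have not determined the best ratio for $d_1=d_2$, or for the quadratic cost with fixed $d_1\ne d_2$. For a single budget, the hardness result rests on the Small-Set Expansion Hypothesis.

## Appendix A. Proofs for Section 2

**A.1. Proof of Lemma 2.1.** Given $b\in L^2(Q)$ with $0\le b\le\bar b$, solve the linear equation for $a$ in (2.1). With this $a$, solve the linear equation for $b$. The resulting map sends $\{0\le b\le\bar b\}$ continuously into itself, and its image is bounded in $W(0,T)$. Schauder's theorem gives a solution, and a) holds by comparison.

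For bounded nonnegative solutions with controls $u\le v$, the differences $y=a^u-a^v$ and $z=b^v-b^u$ solve the cooperative system
$$y_t-d_1\Delta y=ka^vz-kb^uy,\qquad z_t-d_2\Delta z=kb^uy-ka^vz$$
with nonnegative data. This gives b) and, for $u=v$, uniqueness.

In c), the states are bounded in $W(0,T)\cap L^\infty(Q)$, hence relatively compact in $L^2(Q)$. Every limit point solves (2.1) with the control $u$, so the whole sequence converges. The reaction terms then converge in $L^2(Q)$, and the energy estimate for $a^{u_n}-a^u$ gives convergence at time $T$. □

## Appendix B. Proofs for Section 5

**B.1. Proof of Proposition 5.1 a).** In an exponentially widening tube, each substance drifts at a speed proportional to its diffusion coefficient. We use this to let pulses of $A$ and $B$ meet in a prescribed order.

*Step 1: The reactor.* Put $\sigma=\operatorname{sign}(d_2-d_1)$ and $L=40+12\max\{d_1,d_2\}/|d_2-d_1|$. For $c\ge4$ and $0<\eta\le e^{-cL}/c$, let
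$$w(x_1)=e^{c\operatorname{dist}(x_1,2L\mathbb Z)},\qquad\Omega=\{0<x_1<2LN,\ 0<x_2<\eta w(x_1),\ 0<x_3<1\}.$$
We take $\mu=\eta$. All masses, integrals and norms in this proof refer to the measure $\eta^{-1}dx$. Set $t_*=1/(c|d_2-d_1|)$, $T=12t_*$ and $\alpha_*=0$, and choose a rational $0<\tau\le\min\{t_*,1/(8cd_2)\}$.

Cell $j$ carries four pulses. Each starts at $\zeta_0=2L(j-1)+20+\sigma o$, with the following offsets $o$ and masses.

| pulse | $B_2$ | $B_1$ | $A_1$ | $A_2$ |
|---|---|---|---|---|
| offset | $0$ | $5$ | $10$ | $15$ |
| mass | $1$ | $\lambda_j$ | $1$ | $\rho$ |

The pulses $A_1,A_2,B_2$ are initial data, constant on the slab $|x_1-\zeta_0|<1/8$. The pulse $B_1$ is fed through the inlet $\alpha_j$, which equals $4\eta$ on $\{x_2=0,\ |x_1-\zeta_0|<1/8\}$ and zero elsewhere.

Given the state $(a,b)$, let each $A$-pulse solve $y_t=d_1\Delta y-kby$ and each $B$-pulse solve $y_t=d_2\Delta y-kay$, with its own data. The pulses are nonnegative and independent of $x_3$. By uniqueness, they sum to $a$ and $b$.

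A pulse with diffusion coefficient $d$ has the *center* $\zeta(t)=\zeta_0+cdt$ and the *window* $|x_1-\zeta(t)|<1$. By the choice of $L$, the windows stay in the half of their cell where $w'=cw$.

*Step 2: Pulses stay in their windows.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $[-\frac12,\frac12]$ and $\chi=1$ outside $(-\frac34,\frac34)$. Let
$$\Psi(t,x)=\chi\big(x_1+\tfrac c2x_2^2-\zeta(t)\big).$$
In $\Omega$ we have $cx_2\le1$ and $cx_2^2/2\le1/8$. Hence $\Psi=1$ outside the window, and $\Psi$ vanishes on the support of the initial datum or feed of the pulse.

The vector $(1,cx_2,0)$ is tangent to $\Gamma$ within the window, so $\partial_n\Psi=0$. The terms containing $\chi'$ cancel in
$$\Psi_t+d\Delta\Psi=d(1+c^2x_2^2)\chi''\le2d\|\chi''\|_\infty .$$
We test the equation of a pulse of mass $m$ with $\Psi$ and recall that $T=12/(c|d_2-d_1|)$. For every $t\le T$ we find
$$(\text{mass outside the window at time }t)+(\text{mass consumed outside the window up to }t)\le C_0m/c,\tag{B.1}$$
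where $C_0$ depends only on $d_1$ and $d_2$.

*Step 3: Pulses cannot pass through each other.* In this step, $C$ may depend on $d_1,d_2,c,\rho$, but not on $\eta$, $k$, $N$ or the feed. Let $y$ be an $A$-pulse and $z$ a $B$-pulse, both of mass at most $\rho$. Put $t_0=2t_*$.

The inequality $\|\phi\|_{L^6}\le C\|\phi\|_{H^1}$ holds on $\Omega$. Indeed, the substitution $x_2\mapsto x_2/\eta$ does not increase the Dirichlet integral, and it turns $\Omega$ into $N$ translates of a fixed Lipschitz domain, over which the inequality can be summed. By [Dav89, Section 2.4], the Neumann heat semigroups at time $t_*$ therefore map $L^1$ into $L^\infty$ with norm at most $C$. Since the feed stops at $\tau\le t_*$, we obtain $y,z\le C$ on $(t_0,T)$.

Let $\iint$ denote integration over $(t_0,T)\times\Omega$. Testing the equation for $y$ with $y$, with $\min\{y,s\}$ for $s>0$, and with $1$ gives
$$\iint|\nabla y|^2\le C,\qquad\iint_{\{y<s\}}|\nabla y|^2\le Cs,\qquad\iint yz\le\rho/k .$$
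In particular, $\iint_{\{y\ge s\}}z^2\le C/(ks)$. We split the domain of integration at $y=s=k^{-1/2}$ and apply the Cauchy–Schwarz inequality on both parts. Doing the same with $y$ and $z$ exchanged, we get
$$\iint z|\nabla y|+y|\nabla z|\le Ck^{-1/4}.\tag{B.2}$$

Say that $x'$ is *ahead* of $x$ if $\sigma(x_1'-x_1)>0$, and consider
$$\Phi(t)=\int_\Omega\int_\Omega\mathbf 1_{\{x'\text{ ahead of }x\}}\,y(t,x)\,z(t,x').$$
The mass of $z$ ahead of $x$ is a nonnegative $H^1$ function of $x$. Its gradient has modulus $w\hat z$, where $\hat z$ is the mean of $z$ over the cross-section. The analogous statement holds for the mass of $y$ behind $x'$.

We use these two functions as test functions. The reaction terms are nonpositive, so
$$\Phi'\le\int_\Omega w\,\big(d_1\hat z\,|\nabla y|+d_2\hat y\,|\nabla z|\big)\quad\text{on }(t_0,T).$$
Poincaré's inequality in $x_2$ gives $\|z-\hat z\|_{L^2}\le C\eta\|\nabla z\|_{L^2}$, and likewise for $y$. With (B.2) we conclude that $\Phi(t)\le\Phi(t_0)+C(k^{-1/4}+\eta)$.

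Suppose that the window of $z$ lies entirely behind that of $y$ at time $t_0$, and entirely ahead of it at time $t$. By (B.1),
$$\Phi(t_0)\le2C_0\rho^2/c,\qquad\Phi(t)\ge\|y(t)\|_{L^1}\|z(t)\|_{L^1}-2C_0\rho^2/c .$$
Therefore
$$\min\{\|y(t)\|_{L^1},\|z(t)\|_{L^1}\}\le\delta:=\big(4C_0\rho^2/c+C(k^{-1/4}+\eta)\big)^{1/2}.\tag{B.3}$$

*Step 4: The yield.* The reaction rate $kab$ is the sum of the rates $kyz$ over all pairs of an $A$-pulse and a $B$-pulse. Call the reaction of a pair *stray* where it occurs outside at least one of the two windows. By (B.1), the total stray reaction is at most $e=C_0(2\rho+2)N/c$. If $e_j$ is the part that involves a pulse of cell $j$, then $\sum_je_j\le2e$.

Relative to the $A$-windows, the $B$-windows move ahead by one unit in time $t_*$. So the remaining reaction in cell $j$ consists of three amounts:

- $r_1$, between $B_1$ and $A_1$ during $(3t_*,7t_*)$;
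- $r_2$, between $B_2$ and $A_1$ during $(8t_*,T)$;
- $r_3$, between $B_1$ and $A_2$ during $(8t_*,T)$.

Let $\lambda_j\le\rho$. We apply (B.3) to the first pair at time $7t_*$, and to the other two at time $T$. Together with the mass balances of the pulses, this shows that each of the numbers
$$\min\{1,\lambda_j\}-r_1,\qquad1-r_1-r_2,\qquad\lambda_j-r_1-r_3$$
lies in $[0,\delta+e_j]$. Consequently,
$$\big|r_1+r_2+r_3-1-[\lambda_j-1]_+\big|\le2(\delta+e_j).$$
For $\lambda_j>\rho$ we only use $0\le r_1+r_2+r_3\le\lambda_j+1$.

Summing over $j$ gives (5.1) with $2\delta N+5e$ in place of $\varepsilon N$. We first choose $c$ large, and then $k$ large and $\eta$ small. These choices depend only on $d_1,d_2,\varepsilon,\rho$. □

**B.2. Proof of Proposition 5.1 b).** Now the excess of $B$ leaks from small chambers into a large reservoir. There $a$ stays close to $1$ on average, so a unit of reaction gains twice as much as in a chamber that is emptied completely.

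*Step 1: The reactor.* We may enlarge $\Lambda$, and we assume $\Lambda\ge\max\{N,2\}$. Put
$$T=2,\qquad\delta=\Lambda^{-3},\qquad k=\Lambda^{18},\qquad d_2=\Lambda^m,\qquad s=\Lambda/d_2,$$
where the odd integer $m$ is an absolute constant fixed below. The domain is the union of

- the reservoir $C_0=(0,\Lambda^8)^3$,
- the chambers $C_j=(-2,-1)\times(2j-1,2j)\times(0,1)$ for $1\le j\le N$,
- the necks $[-1,0]\times S_j$, where $S_j$ is the open square of area $s$ centered in $(2j-1,2j)\times(0,1)$.

The profile $\alpha_j$ is the indicator function of the face $x_1=-2$ of $C_j$. We define $\alpha_*=\sum_j\varphi_j\alpha_j$ by extending each $\varphi_j$ by $0$ on $(1,2-\delta)$ and by $1/\delta$ on $(2-\delta,2)$. The total injected mass is at most $2\Lambda$.

Test the equation for $b$ with $b$. The boundary term is at most $\sum_j\varphi_j\,(2\Lambda+C\|\nabla b\|_{L^2})$. Hence
$$\sup_t\|b(t)\|_{L^2}^2+d_2\|\nabla b\|^2_{L^2(Q)}\le C\Lambda^C,\tag{B.4}$$
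with an absolute constant $C$ that does not depend on $m$.

On any cube, $\|b-\operatorname{mean}b\|_{L^4(\text{boundary})}\le C\|\nabla b\|_{L^2}$, and the constant is scale invariant. So the mean of $b$ over an end of a neck differs from its mean over the adjacent cube by at most $Cs^{-1/4}\|\nabla b\|_{L^2}$.

By (B.4), the following quantities are bounded in $L^1(0,T)$ by $C\Lambda^Cd_2^{-1/4}$: these differences, the mass of $b$ in the necks, and the $L^1$ distance of $b$ from its mean in each cube. We fix $m$ so large that they, and $Ns$, are $O(\Lambda^{-30})$.

*Step 2: The chambers.* Let $\psi_j$ equal $1$ on $C_j$, $-x_1$ on the $j$th neck, and $0$ elsewhere. Put $A_j=\int a\psi_j$, $B_j=\int b\psi_j$ and $r_j=k\int ab\psi_j$. Since $0\le a\le1$, testing with $\psi_j$ gives
$$A_j'=-r_j+O(s),\qquad B_j'=\varphi_j-r_j-F_j.\tag{B.5}$$
Here $F_j$ is $d_2s=\Lambda$ times the difference between the means of $b$ over the chamber end and the reservoir end of the neck. The mean of $b$ over $C_0$ is at most $2\Lambda^{-23}$. By Step 1,
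$$\|F_j-\Lambda B_j\|_{L^1(0,T)}=O(\Lambda^{-22}).\tag{B.6}$$

From (B.5) we get $\int_0^Tr_j\,dt=O(1)$, and then $\int_0^TA_jB_j\,dt=O(1/k)$ by Step 1. Thus $\min\{A_j,B_j\}$ is $O(\Lambda^{-9})$ in $L^1(0,T)$.

Let $E_j=B_j-A_j$, so that $B_j=[E_j]_++\min\{A_j,B_j\}$. Up to an error $O(\Lambda^{-8})$ in $L^1(0,T)$ and in the initial value, $E_j$ solves
$$e'=\varphi_j-\Lambda[e]_+,\qquad e(0)=-1 .$$
The right-hand side is nonincreasing in $e$. Hence $E_j=e+O(\Lambda^{-8})$ uniformly in time, where $e$ is the exact solution.

While $e$ is negative we have $e'=\varphi_j$, and once $e$ is nonnegative it stays so. It follows that
$$e(2-\delta)=\min\{\lambda_j,1\}-1+O(\Lambda e^{-\Lambda/2}),\qquad e(2)=\min\{\lambda_j,1\}+O(\Lambda^{-2}),$$
and that $e\ge-\delta$ on $(2-\delta^2,2)$. Integrating (B.5), we find
$$\int_0^TF_j\,dt=[\lambda_j-1]_++O(\Lambda^{-2}).\tag{B.7}$$

The function $A_j=[-E_j]_++\min\{A_j,B_j\}$ has mean $O(\Lambda^{-3})$ over $(2-\delta^2,2)$, and it is nonincreasing up to $O(s)$. So $A_j(T)=O(\Lambda^{-3})$, and each chamber contributes $\frac12+O(\Lambda^{-3})$ to $G$.

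*Step 3: The reservoir.* Put $h=1-a$, $\psi_0=1-\sum_{j\ge1}\psi_j$ and $B_0=\int b\psi_0$. We have $0\le h\le1$ and $\int_\Omega h\le2\Lambda$. Replacing $b$ by its mean over $C_0$, we obtain from Step 1 that
$$k\int_Qbh\psi_0\,dx\,dt=O(\Lambda^{-4}).\tag{B.8}$$
Test $h_t-\Delta h=kab$ with $h\psi_0$. Since $\int\nabla(h^2)\cdot\nabla\psi_0=O(Ns)$, we get $\int h(T)^2\psi_0=O(\Lambda^{-4})$.

Testing the equations for $b$ and $h$ with $\psi_0$ gives
$$B_0'=\sum_jF_j-kB_0+k\int bh\psi_0,\qquad\Big(B_0+\int h\psi_0\Big)'=\sum_jF_j+O(Ns).$$
The first identity, together with (B.6), (B.8) and $\sum_j\Lambda B_j\le2\Lambda^2$, shows that $B_0(T)=O(\Lambda^{-4})$. The second identity and (B.7) then give
$$\int h(T)\psi_0=\sum_j[\lambda_j-1]_++O(\Lambda^{-1}).$$
Since $\frac12(1-a^2)=h-\frac12h^2$ and the necks have total volume $Ns$, we arrive at
$$G=\sum_{j=1}^N\big(\tfrac12+[\lambda_j-1]_+\big)+O(\Lambda^{-1}).$$
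For $\Lambda\ge C/\varepsilon$ this implies (5.1). □

**B.3. Proof of Lemma 5.3.** Take a Label Cover instance with parameter $\delta'=\delta^2/4$. The rows of $V$ are the pairs $(v,i)\in V_1\times\mathcal A_1$, and $Y=V_2\times\mathcal A_2$. Row $(v,i)$ is the distribution of $(w,\pi_e(i))$ for a random edge $e=vw$ at $v$. Let $M=|V_2|$, and let $\Pi$ be given by $\sum_i\xi_{(v,i)}\le1/|V_1|$ for all $v$.

A labeling that satisfies all edges yields a point $\xi\in\Pi$. By biregularity, $\xi V$ is uniform on $M$ points, so the answer is Yes.

In the other case let $|S|=M$. The maximum of $(\xi V)(S)$ over $\Pi$ is attained at a labeling of $V_1$. It equals the fraction of edges $vw$ whose projected label lies in $S_w=\{i:(w,i)\in S\}$. The vertices $w$ with $|S_w|>2/\delta$ carry at most the fraction $\delta/2$ of all edges. Give every other $w$ with $S_w\neq\emptyset$ a random label from $S_w$. Each remaining counted edge is then satisfied with probability at least $\delta/2$. Hence these edges form at most the fraction $2\delta'/\delta=\delta/2$, and the answer is No.

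Now take a Small-Set Expansion instance with parameter $\delta/6$, with its matrix $V$ and its number $M$. We may assume $M\ge2$. If $e(S)\ge(1-\delta/6)M$, then $\xi=\mathbf 1_S/M$ shows that the answer is Yes, because $V$ is doubly stochastic.

In the other case let $|S|=M$. The maximum of $(\xi V)(S)$ over $\Pi$ is attained at some $\xi=\mathbf 1_{S'}/M$ with $|S'|=M$, and it is at most $e(S\cup S')/M$. A random subset of $S\cup S'$ of size $M$ contains any given pair of points with probability at least $1/6$. So $e(S\cup S')\le\delta M$, and the answer is No. □

## References

[ADH16] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, 65:261–288, 2016.

[ALM98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45:501–555, 1998.

[BJT10] W. Barthel, C. John, and F. Tröltzsch. Optimal boundary control of a system of reaction diffusion equations. *Z. Angew. Math. Mech.*, 90:966–982, 2010.

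[BKM18] C. Buchheim, R. Kuhlmann, and C. Meyer. Combinatorial optimal control of semilinear elliptic PDEs. *Comput. Optim. Appl.*, 70:641–675, 2018.

[CCM26] E. Casas, K. Chrysafinos, and M. Mateos. Optimal control of a class of reaction-diffusion systems with pointwise state constraints. arXiv:2610.08114, 2026.

[Dav89] E. B. Davies. *Heat Kernels and Spectral Theory.* Cambridge University Press, 1989.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45:634–652, 1998.

[FW14] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 43:514–542, 2014.

[Gli65] J. Glimm. Solutions in the large for nonlinear hyperbolic systems of equations. *Comm. Pure Appl. Math.*, 18:697–715, 1965.

[GV03] R. Griesse and S. Volkwein. Analysis for optimal boundary control for a three-dimensional reaction-diffusion system. Preprint, University of Graz, December 2003.

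[HSK17] H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. In *Advances in Neural Information Processing Systems 30*, 2017.

[ILL89] R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *Proc. 21st ACM STOC*, 1989.

[KL26] M. Y. F. Khan and B. Li. Maximizing reaction via spatial localization: the reaction-flux landscape and maximizing sequences. arXiv:2611.09127, 2026.

[PA24] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. In *Advances in Neural Information Processing Systems 37*, 2024.

[Pig23] D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. *J. Eur. Math. Soc.*, 25:2127–2162, 2023.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.

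[RS10] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *Proc. 42nd ACM STOC*, 2010.

[RST12] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *Proc. 27th IEEE Conference on Computational Complexity*, 2012. arXiv:1011.2586.

[Trö10] F. Tröltzsch. *Optimal Control of Partial Differential Equations.* American Mathematical Society, Providence, 2010.

[ZDC22] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. In *Proc. 39th ICML*, 2022. arXiv:2201.00703.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. 20th ICML*, 2003.

[Zwa92] R. Zwanzig. Diffusion past an entropy barrier. *J. Phys. Chem.*, 96:3926–3930, 1992.
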